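# Teaching a Partial Order to a Learner Who Knows Its Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

The number of comparisons needed to teach a poset depends on which rival posets the learner considers. We ask how many are saved when the learner knows that the target has order dimension at most $s$. If the bound is not tight, nothing is saved. For $s=2$, we determine the teaching number of every target up to an absolute constant factor: it is the sum of a term counting adjacent swaps in realizers and a term counting relocations of modules. In particular, every prime two-dimensional poset on $n$ elements can be taught with $O(n)$ labels, although its open-world cost can be quadratic. This consequence fails in every higher dimension, but typical targets remain cheap. For each fixed $s\ge2$, a random $s$-dimensional order needs $\Theta(n)$ labels in expectation under the bound $s$, and $\Omega(n\log^{s-1}n)$ under the bound $s+1$.

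## 1 Introduction

Ansari, Dutta, and Das [2] model in-context learning of a partial order through the posets that are consistent with a prompt and a background theory. They characterize the smallest prompt that teaches a target when the background contains all posets. Separately, they show that a decoder with $s$ monotone coordinates represents exactly the posets of dimension at most $s$.

These two results suggest a question. A learner with $s$ coordinates cannot entertain a poset of higher dimension, so a teacher need not refute one. *How many labels does this save?* Stronger background knowledge never increases teaching cost [2, Proposition S6], but that observation does not measure the gain. A worst-case analysis does not measure it either, because the antichain needs all $n(n-1)$ labels for every $s\ge2$. We therefore study individual targets.

A realizer is described by only $s(n-1)$ consecutive pairs. The difficulty is that a negative label does not say which coordinate reverses its pair. The teacher must force that choice through other comparisons, and the argument for a single pair can be long. We show that these arguments can be shared.

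**Contributions.** (1) We show that a dimension bound with any slack leaves the teaching number unchanged (Proposition 3). (2) Our main result determines, up to an absolute constant factor, the teaching number of every target under the bound two (Theorem 11). (3) We deduce that prime targets have linear cost in dimension two, and we construct prime targets of quadratic cost in every higher dimension (Corollary 12 and Proposition 13). (4) We prove that random orders of any fixed dimension have linear expected cost (Theorem 15).

**Overview.** We first define the model and dispose of slack bounds. We then construct a sparse skeleton for the forcing relation of a two-dimensional poset and use it to prove the main characterization. Finally, we treat higher dimensions and discuss the scope of the results.

## 2 Related Work and Positioning

**Teaching and recognition.** Teaching dimension is due to Goldman and Kearns [10]. The closest result to ours is the open-world formula of [2, Theorem 6]. Verifying a given poset by comparisons is also the recognition problem of Faigle and Turán [8], in which the role of covers and critical pairs is classical; see [1]. These results place no dimension bound on the rival posets. Daskalakis et al. [3] study adaptive sorting when a bound on the width is known.

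**Unique realizability.** Gallai's theory [9] implies that a prime two-dimensional poset has only one realizer up to exchanging its orders. El-Zahar and Sauer [7] and Pouzet and Zaguia [16] characterize unique realizability, and Winkler [19] studies it for random two-dimensional orders. Those results start from the entire relation. We ask how much of the relation must be shown.

**Partial information and certificates.** The sandwich problem for two-dimensional posets is NP-complete [11]. Kratsch et al. [15] give certificates, checkable in $O(n)$ time, that a graph is not a permutation graph. A teaching prompt has a different task: it must exclude all competing completions at once. Our use of overlapping induced paths is in the spirit of $p$-connectedness [13], and we borrow a greedy domination argument from Duchet and Meyniel [4].

## 3 Formal Model

Fix a known universe $U$ with $|U|=n\ge2$. As in [2], a prompt is a set of ordered pairs $(x,y)$, each labeled $x\preceq y$ or $x\not\preceq y$. An *$s$-realizer* of $P$ is a tuple of $s$ linear orders, not necessarily distinct, whose intersection is $P$. Let $\mathcal B_s$ be the class of posets on $U$ that have an $s$-realizer.

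**Definition 1 (Teaching under a dimension bound).** For $P\in\mathcal B_s$, let $\tau_s(P)$ be the smallest size of a prompt with which $P$ is the only consistent member of $\mathcal B_s$. The open-world number $\tau_{\mathrm{ow}}(P)$ is defined in the same way using all posets on $U$.

To *reveal* a subset of $U$ is to label all ordered pairs of distinct elements in it.

Let $G$ be the comparability graph of $P$, with open and closed neighborhoods $N(x)$ and $N[x]$. A *nonedge* is an unordered incomparable pair. The *kernel* of a nonedge $ab$ is $N(a)\cap N(b)$. A *module* is a vertex set $X$ such that every vertex outside $X$ is adjacent to all of $X$ or to none of it. We call $P$ *prime* if $n\ge4$ and $U$ is the only module with at least two elements.

For $C\subseteq U$, put
$$Z(C)=\{z\in U: C\subseteq N(z)\}.$$
A *$C$-part* is a component of $G-C$ that meets $Z(C)$. A *$C$-block* is a $C$-part contained in $Z(C)$. Let $k(C)$ be the number of $C$-blocks. Let $\rho(C)$ be the largest size of a subset of $Z(C)$ whose elements are pairwise at distance at least three in $G-C$. Such a subset is an antichain in which every pair has kernel exactly $C$. Note that $\rho(C)\ge k(C)$.

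**Definition 2 (Swap and relocation numbers).** Let $P\in\mathcal B_2$. A *swap pair* is an unordered pair that is consecutive in some order of some 2-realizer of $P$. The *swap number* $\alpha(P)$ is the number of swap pairs. The *relocation number* is
$$\sigma(P)=\sum_{C:\,k(C)\ge2}k(C)\rho(C).$$

Always $\alpha(P)\ge n-1$. When $k(C)\ge2$, the $C$-blocks are exactly the children of a parallel (disconnected) node in the modular decomposition of $G$, and $C$ is the outside neighborhood of that node. Thus $\sigma$ has one term for each parallel node.

## 4 Slack Dimension Bounds

Call an ordered incomparable pair $(x,y)$ *critical* if adding the single relation $x\prec y$ to $P$ gives a poset. Write $\operatorname{Crit}(P)$ for the critical pairs and $\operatorname{Cov}(P)$ for the covers.

**Proposition 3 (No gain from a slack bound).** If $s>\dim(P)$, then
$$\tau_s(P)=\tau_{\mathrm{ow}}(P)=|\operatorname{Cov}(P)|+|\operatorname{Crit}(P)|.$$

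*Proof.* Deleting a cover $(x,y)$ or adding a critical pair $(x,y)$ gives a poset $Q$ that differs from $P$ in that ordered pair only. Removing one element lowers dimension by at most one [12, 17]. Since $Q-x=P-x$, we have $\dim(Q)\le\dim(P)+1\le s$. Every cover and every critical pair must therefore be labeled.

Conversely, label all these pairs. Any consistent poset $Q$ contains $P$. If $Q\ne P$, choose $(x,y)\in Q\setminus P$ minimizing $|\{u:u\preceq_Px\}|+|\{v:y\preceq_Pv\}|$. By antisymmetry, $x$ and $y$ are incomparable in $P$. Every other pair $(u,v)$ with $u\preceq_Px$ and $y\preceq_Pv$ lies in $Q$, and hence in $P$ by minimality. Thus $(x,y)$ is critical, which contradicts its negative label. Since $\tau_s\le\tau_{\mathrm{ow}}$, all three quantities agree. ∎

In particular, the blocker term of [2] equals the classical count of critical pairs. Only an exact dimension bound can help.

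## 5 Sparse Forcing Skeletons

The *forcing graph* $\Gamma$ of a graph $G$ has the nonedges of $G$ as its vertices. It joins $ab$ to $ab'$ whenever $bb'$ is an edge of $G$. Its components are called *classes*. An orientation of the nonedges is *coherent* if, whenever $ab$ and $ab'$ are joined in $\Gamma$, both point toward $a$ or both point away from $a$.

We use the following published results. Items 1–3 are Gallai's theory [9] applied to the complement of $G$. Item 4 is due to Dushnik and Miller [5].

**Theorem 4 (Classical forcing theory).**

1. In any graph, the endpoints of the nonedges in a class form a module. Distinct classes give distinct modules.
2. Any two blocks belonging to sets $C$ with $k(C)\ge2$ are nested or disjoint.
3. Suppose the nonedges admit a transitive orientation, and fix one representative in each such block. An orientation of the nonedges is transitive if and only if it is coherent and, for each $C$ with $k(C)\ge2$, it is transitive on the representatives of the $C$-blocks.
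4. If $G$ is the comparability graph of $P$, the 2-realizers of $P$ are exactly the pairs $(P\cup O,P\cup O^{-1})$, where $O$ is a transitive orientation of the nonedges.

For the rest of this section and the next, let $P\in\mathcal B_2$. Given a realizer $(L_1,L_2)$, write $a\to b$ if $a$ precedes $b$ in $L_1$ and follows it in $L_2$. This orientation is transitive and coherent.

**Lemma 5 (Betweenness).** The following hold in every 2-realizer.

1. If $a\to z\to b$ and $a,b\in Z(C)$, then $z\in Z(C)$.
2. If $p_0\cdots p_r$ is an induced path of $G$ and $p_0\to p_r$, then $p_0\to p_i\to p_r$ for $2\le i\le r-2$.

*Proof.* Each $c\in C$ is above both $a,b$ or below both, because $a,b$ are incomparable. Since $z$ lies between them in both orders, $c$ is comparable to $z$. For item 2, apply coherence along $p_0p_r,p_0p_{r-1},\dots,p_0p_2$ and along $p_0p_r,p_1p_r,\dots,p_{r-2}p_r$. ∎

By a $P_4$ we mean an induced four-vertex path of $G$. Its three nonedges lie in one class. A nonedge is *anchored* if it belongs to a $P_4$. We repeatedly use two elementary facts. A module that contains two vertices of a $P_4$ contains all four. A vertex with both a neighbor and a nonneighbor in a module belongs to that module.

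Call two $P_4$s $S,T$ *linked* if no proper module of $G[S\cup T]$ contains $S$ and none contains $T$. For example, two $P_4$s sharing two vertices are linked. Let $\Lambda$ be the graph of this relation. By Theorem 4(1), the nonedges of linked $P_4$s lie in one class of $G[S\cup T]$. They are therefore at distance less than $\binom82=28$ in $\Gamma$.

**Lemma 6 (Link connectivity).** Two $P_4$s whose nonedges lie in the same class belong to the same component of $\Lambda$.

*Proof.* Suppose $ab$ and $ab'$ are adjacent in $\Gamma$ and have different kernels, say with $c$ in the first kernel only. Then $a\,c\,b\,b'$ is a $P_4$ containing both nonedges. We may therefore cut a path of $\Gamma$ wherever its kernel changes. It suffices to treat a path $a_0b_0,\dots,a_mb_m$ with constant kernel $C$, together with $P_4$s $S\supseteq\{a_0,b_0\}$ and $T\supseteq\{a_m,b_m\}$.

Name the endpoints so that at each step one stays fixed and the other moves along an edge. All endpoints lie in $Z(C)$. The $a_i$ lie in one $C$-part $A$, and the $b_i$ lie in one $C$-part $B$.

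A $P_4$ containing a nonedge $ab$ with kernel $C$ has one of two forms. In the first form its ends are $a,b$, and it is a shortest path in $G-C$. In the second form it is $a\,c\,b\,x$ with $c\in C$ and $x\notin C$, possibly after exchanging $a$ and $b$.

Suppose $A\ne B$. Then $S$ and $T$ have the second form, so $S$ contains some $c\in C$. The vertex $a_m$ is adjacent to $c$ but not to $b_0$. The vertex $b_m$ is adjacent to $c$ but not to $a_0$. A module of $G[S\cup T]$ containing $S$ therefore contains $a_m,b_m$, and hence $T$. By symmetry, $S$ and $T$ are linked.

Suppose $A=B$. Call a $P_4$ *taut* if it is a shortest path in $G[A]$. No vertex of $A$ is adjacent to both ends of a taut $P_4$. Two taut $P_4$s with connected union are therefore linked: a proper module of the union containing one of them would have an outside neighbor adjacent to both its ends.

For each $i$, choose a shortest $a_i$–$b_i$ path $\pi_i$ in $G[A]$. Its length is at least three. Call four consecutive vertices of such a path a *window*. Windows are taut, consecutive windows overlap, and the first windows of $\pi_i$ and $\pi_{i+1}$ have connected union. Thus all windows lie in one component of $\Lambda$.

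It remains to link $S$ to a window, since the argument for $T$ is the same. If $S$ has the first form, it is taut and meets a window. Otherwise write $S=a\,c\,b\,x$ with $\{a,b\}=\{a_0,b_0\}$. Let $S'$ be the window of $\pi_0$ with end $b$, and let $y$ be the neighbor of $b$ in $S'$. The vertex $x\in A$ is adjacent to $b$ but not to the other end of $S'$. Hence a module of $G[S\cup S']$ containing $S'$ contains $b,x$, and so contains $S$. The vertex $y\notin C$ is adjacent to $b$ but not to $a$. Hence a module containing $S$ contains $b,y$, and so contains $S'$. Thus $S$ and $S'$ are linked. ∎

For four-element subsets $S,T$ of a linearly ordered set, say that $S$ *straddles* $T$ if at least two elements of $T$ lie strictly between $\min S$ and $\max S$.

**Lemma 7 (Quadruple packing).** Consider a list of four-element subsets of an $n$-element linearly ordered set. If no two entries mutually straddle each other, the list has at most $n$ entries.

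*Proof.* We use induction on $n$ and may assume the list is nonempty. Choose an entry $T=\{t_1<t_2<t_3<t_4\}$ for which $[t_1,t_4]$ is shortest.

Suppose another entry $S$ has two elements in $[t_2,t_3]$. Then $T$ straddles $S$, and $\min S<t_3$ and $\max S>t_2$. If $\min S<t_1$, then $t_1,t_2$ show that $S$ straddles $T$. If $\max S>t_4$, then $t_3,t_4$ do so. Otherwise minimality gives $\min S=t_1$ and $\max S=t_4$, and $t_2,t_3$ do so. Each case is a contradiction.

Now delete $T$ from the list and contract $[t_2,t_3]$ to one point. Every other entry still has four elements, and contraction creates no straddling. The ground set has become smaller, so induction applies. ∎

**Corollary 8 (Two linear bounds).**

1. Every independent set of $\Lambda$ has at most $n$ members.
2. Every family $\mathcal K$ of subsets of $U$ satisfies $\sum_{C\in\mathcal K}\rho(C)\le4n+5|\mathcal K|$.

*Proof.* Fix a realizer and apply Lemma 7 to the order $L_1$.

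For item 1, let $S$ be a $P_4$ and let $t\notin S$ lie between its first and last elements. Then $t$ divides $S$ into nonempty sets $S^-$ and $S^+$. If $t$ is adjacent to all of $S$, then $S^-\prec t\prec S^+$, so the complement of $G[S]$ is disconnected. If $t$ is adjacent to none of $S$, then $S^-\to t\to S^+$, so $G[S]$ is disconnected. Neither is possible for a $P_4$. Thus $t$ has both a neighbor and a nonneighbor in $S$. If $S$ straddles a $P_4$ $T$, every module of $G[S\cup T]$ containing $S$ therefore contains two vertices of $T$, and hence all of $T$. Mutually straddling $P_4$s are thus linked.

For item 2, take a set $w_1\to\cdots\to w_r$ attaining $r=\rho(C)$ for each $C\in\mathcal K$. From $w_2,\dots,w_{r-1}$, form at least $(r-5)/4$ disjoint quadruples with consecutive indices. Quadruples belonging to the same $C$ do not straddle one another.

Let $z$ lie strictly between $w_2$ and $w_{r-1}$ in $L_1$. If $z$ followed $w_1$ in $L_2$, it would be above $w_1$ and $w_2$. It would then belong to $C$ and be above $w_r$, contrary to its position in $L_1$. Hence $w_1\to z$, and symmetrically $z\to w_r$. Lemma 5(1) gives $z\in Z(C)$.

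If a quadruple for $C$ straddles one for $C'$, a pair with kernel $C'$ therefore lies in $Z(C)$, so $C\subseteq C'$. Mutual straddling would force $C=C'$. Lemma 7 now gives $\sum_{C\in\mathcal K}(\rho(C)-5)/4\le n$. ∎

The forcing graph may have quadratically many vertices. Nevertheless, a linear-size subgraph comes close to every anchored nonedge.

**Theorem 9 (Linear forcing skeleton).** The graph $\Gamma$ has a subgraph $\Sigma_0$ with at most $56n$ edges such that:

1. vertices of $\Sigma_0$ in the same class are connected within $\Sigma_0$; and
2. every anchored nonedge is within distance $28$ of $\Sigma_0$ in $\Gamma$.

*Proof.* In each component of $\Lambda$, use the greedy procedure of [4]. Start a set $J$ with one vertex. While some vertex has distance exactly two from $J$, add it to $J$ and record an intermediate vertex. The final set $J$ is independent and dominates the component. Together with the recorded vertices it induces a connected graph. By Corollary 8(1), at most $2n$ vertices are selected over all components.

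Choose a spanning tree on each selected connected set, and choose one nonedge in each selected $P_4$. For each tree edge, join the two chosen nonedges by a path of length less than $28$ in $\Gamma$. Let $\Sigma_0$ consist of the chosen nonedges and these paths. Lemma 6 gives item 1, and domination gives item 2. ∎

## 6 Teaching Complexity in Dimension Two

It remains to control nonedges that are far from every $P_4$. For a $C$-part $A$, let $\rho_A$ be the largest size of a subset of $A\cap Z(C)$ with pairwise distances at least three in $G[A]$. Then $\rho_A\ge1$ and $\sum_A\rho_A=\rho(C)$. Let $\partial A$ be the set of elements that come first or last among $A$ in some order of some 2-realizer.

**Lemma 10 (Structure of parts).** Let $C\subseteq U$ and let $A$ be a $C$-part.

1. At most two $C$-parts are not blocks.
2. Any two elements of $A\cap Z(C)$ are at distance at most $4\rho_A$ in $G[A]$.
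3. The set $\partial A$ has no three elements at pairwise distance at least three in $G[A]$.
4. Let $ab$ be an incomparable swap pair with kernel $C$ and $a\in A$. If $b\in A$, then $ab$ is anchored. If $b$ lies in another part $B$, then $a\in\partial A$ and $b\in\partial B$.

*Proof.* By coherence and transitivity, every realizer linearly orders the components of $G-C$ through $\to$. A part other than the first or last part lies between two elements of $Z(C)$. Lemma 5(1) gives item 1.

For item 2, let $p_0\cdots p_r$ be a shortest path between the two elements, with $r\ge2$. By Lemma 5, the vertices $p_{3j}$ with $0\le3j\le r-2$ lie in $Z(C)$. There are at least $(r-1)/3$ of them, so $r\le3\rho_A+1\le4\rho_A$.

For item 3, take three elements of $A$ at pairwise distance at least three. Suppose a realizer orders them as $x\to y\to z$. Every $x$–$z$ path meets $N[y]$, since otherwise coherence would give $z\to y$. Distances in $G[A]$ therefore satisfy
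$$d(x,z)\ge d(x,y)+d(y,z)-2>\max\{d(x,y),d(y,z)\}.$$
Thus the middle element is the one outside the unique farthest pair. It is the same in every realizer, so it does not belong to $\partial A$.

For item 4, use a realizer in which $a,b$ are consecutive in one order. If $b\in A$, a shortest $a$–$b$ path in $G[A]$ has length at least three. A length of four or more would place a vertex between $a$ and $b$ in both orders, by Lemma 5(2). The path is therefore a $P_4$. If $b\in B\ne A$, one of the two parts wholly precedes the other in each order. Consecutiveness then gives $a\in\partial A$ and $b\in\partial B$. ∎

**Theorem 11 (Teaching characterization in dimension two).** There is an absolute constant $K$ such that every $P\in\mathcal B_2$ satisfies
$$\max\{\alpha(P),\ \sigma(P)/4\}\ \le\ \tau_2(P)\ \le\ K\bigl(\alpha(P)+\sigma(P)\bigr).$$

*Proof.* Write $\alpha=\alpha(P)$ and $\sigma=\sigma(P)$.

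*Lower bound from swaps.* Exchanging two consecutive elements in one order of a realizer changes the relation between those elements and no other relation. The result lies in $\mathcal B_2$. Every swap pair therefore needs a label.

*Lower bound from relocations.* For each $C$ with $k(C)\ge2$, fix a set $W_C$ attaining $\rho(C)$. Consider a triple $(C,A,w)$, where $A$ is a $C$-block and $w\in W_C\setminus A$. In both orders of a realizer, remove $A$ and reinsert it immediately after $w$, keeping its internal order. The resulting poset $Q\in\mathcal B_2$ differs from $P$, because $w$ is now below $A$.

Relations inside $A$ and inside $U\setminus A$ are unchanged. Each $c\in C$ is on the same side of $a\in A$ as of $w$ in $P$, because $a,w$ are incomparable. Hence relations between $A$ and $C$ are unchanged. Elements outside $A\cup N[w]$ remain incomparable to $A$. A teaching prompt must therefore label, in one direction or the other, a pair in
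$$A\times(N[w]\setminus C).$$
The second factor is disjoint from $A$.

These products are pairwise disjoint. The block $A$ determines $C$, and for fixed $A$ the second factors are disjoint by the choice of $W_C$. By Theorem 4(2), it remains to compare triples $(C,A,w)$ and $(C',A',w')$ with $A\subsetneq A'$. Here $C'\subseteq C$, and connectedness of $A'$ gives some $c\in C\cap A'$. Since $w$ is adjacent to $c$ and $w\notin C'$, we have $w\in A'$. Thus $N[w]\setminus C\subseteq A'$, whereas $N[w']\setminus C'$ is disjoint from $A'$.

Each label consequently serves at most two triples. Each $C$ contributes at least $(k(C)-1)\rho(C)\ge k(C)\rho(C)/2$ triples. Hence $\tau_2(P)\ge\sigma/4$.

*Connecting the relevant nonedges.* For each $C$ with $k(C)\ge2$, choose a representative in $\partial A$ for every $C$-block $A$. Call a nonedge a *terminal* if it is a swap pair or joins the representatives of two $C$-blocks for the same $C$. There are at most $\alpha+\sigma$ terminals, since $k(C)\le\rho(C)$.

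We extend $\Sigma_0$ to a subgraph $\Sigma$ of $\Gamma$ in which terminals of the same class are connected. Consider a terminal with kernel $C$. If its endpoints lie in one $C$-part, it is a swap pair and is anchored by Lemma 10(4). Join it to $\Sigma_0$ with at most $28$ edges.

Group the other terminals by their kernel $C$ and the pair $\{A,B\}$ of $C$-parts containing their endpoints. These endpoints lie in $\partial A\cap Z(C)$ and $\partial B\cap Z(C)$. The nonedges between $A$ and $B$ form a copy in $\Gamma$ of the Cartesian product of $G[A]$ and $G[B]$.

Choose a maximal set $X_A\subseteq\partial A\cap Z(C)$ with pairwise distances at least three in $G[A]$, and choose $X_B$ similarly. By Lemma 10(3), $X_A\times X_B$ has at most four members. By Lemma 10(2), they are within distance $4(\rho_A+\rho_B)$ of one another. By maximality, every terminal of the group is within distance four of one of them. A group of $g$ terminals can thus be connected with $O(g+\rho_A+\rho_B)$ edges. There are now two cases.

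- If $A$ and $B$ are both blocks, no edge of $\Gamma$ leaves $A\times B$, and all these nonedges have kernel $C$. The group then contains every terminal of its class.
- Otherwise, say $B$ is not a block. Then $G[B]$ has an edge $b'x$ with $b'\in Z(C)$ and $x\notin Z(C)$. Choose $c\in C$ not adjacent to $x$, and choose a terminal $ab$ of the group with $a\in A$. The path $a\,c\,b'\,x$ is a $P_4$, so $ab'$ is anchored. Join $ab$ to $\Sigma_0$ through $ab'$ with at most $4\rho_B+28$ edges.

Theorem 9(1) shows that $\Sigma$ has the required connectivity.

For a fixed kernel $C$, Lemma 10(1) gives
$$\sum_{\{A,B\}}(\rho_A+\rho_B)\le(k(C)+1)\rho(C).$$
Kernels with $k(C)\ge2$ contribute at most $2\sigma$ in total. Every other kernel that occurs belongs to a swap pair, so there are at most $\alpha$ of them. By Corollary 8(2), they contribute at most $2(4n+5\alpha)$. Since $\alpha\ge n-1$, the graph $\Sigma$ has $O(\alpha+\sigma)$ edges.

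*The prompt.* Reveal all swap pairs and all terminals. For each edge of $\Sigma$ joining $ab$ to $ab'$, reveal $\{a,b,b'\}$. This uses $O(\alpha+\sigma)$ labels.

Let $Q\in\mathcal B_2$ be consistent with the prompt. Take a realizer $(M_1,M_2)$ of $Q$, with orientation $\Rightarrow$, and fix an orientation $\to$ coming from a realizer of $P$. Give a revealed nonedge the sign $+$ if the two orientations agree on it, and the sign $-$ otherwise. Each edge of $\Sigma$ is a forcing edge for both posets, so its two ends have the same sign. All terminals in a class therefore have the same sign.

Reverse $\to$ on every class that contains a terminal of sign $-$. The resulting orientation $O$ of the nonedges of $P$ is coherent and agrees with $\Rightarrow$ on all terminals. In particular, it is transitive on each set of block representatives. By Theorem 4(3) and (4), it defines a realizer $(L_1,L_2)$ of $P$.

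Every consecutive pair of $L_i$ is a swap pair. If it is comparable, its labels give it the same order in $M_i$. If it is incomparable, it is a terminal and again has the same order in $M_i$. Hence $M_i=L_i$ for $i=1,2$, and $Q=P$. ∎

**Corollary 12 (Linear teaching of prime posets).** Every prime poset of dimension two satisfies $\tau_2(P)=\Theta(n)$, with absolute implied constants.

*Proof.* A prime graph is connected and has no disconnected module, so $\sigma(P)=0$. By Theorem 4(1), it has only one class. The realizer is therefore unique up to exchanging its orders, which gives $n-1\le\alpha(P)\le2n-2$. ∎

**Example.** For $m\ge2$, let $H_m$ have elements $a_1,\dots,a_m,b_1,\dots,b_m$, with strict relations $a_i\prec b_j$ exactly when $i\le j$. It has the realizer
$$L_1=a_1b_1a_2b_2\cdots a_mb_m,\qquad L_2=a_m\cdots a_1\,b_m\cdots b_1.$$
Its comparability graph is connected and bipartite, and no two vertices have the same neighborhood. Any such graph on at least four vertices is prime: a proper module has a common outside neighbor, so it is independent and its vertices have equal neighborhoods. All $m(m+1)/2$ strict relations are covers. Thus $\tau_2(H_m)=\Theta(n)$, whereas $\tau_3(H_m)=\tau_{\mathrm{ow}}(H_m)=\Theta(n^2)$.

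**Both terms are needed.** A *fence* is a poset whose comparability graph is a path. Table 1 includes two families built from fences.

| Target | $\alpha$ | $\sigma$ | $\tau_2$ |
|---|---|---|---|
| Chain | $n-1$ | $0$ | $\Theta(n)$ |
| Prime poset | $\Theta(n)$ | $0$ | $\Theta(n)$ |
| Iterated four-element fence | $\frac32n\log_4n$ | $0$ | $\Theta(n\log n)$ |
| $\sqrt n$ disjoint fences of size $\sqrt n$ | $\Theta(n)$ | $\Theta(n^{3/2})$ | $\Theta(n^{3/2})$ |
| Antichain | $\binom n2$ | $n^2$ | $\Theta(n^2)$ |

*Table 1: Teaching costs under the dimension bound two.*

The iterated fence of depth $d$ replaces each element of the four-element fence by an iterated fence of depth $d-1$, where depth zero is a point. The two orders can be exchanged independently at each node of this construction. Thus $2^d$ elements can come first and $2^d$ can come last. Each of the six pairs of the four-element fence is consecutive in exactly one of its two orders. Hence $\alpha_d=4\alpha_{d-1}+6\cdot4^{d-1}$, which gives the table entry.

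For $m\ge4$ disjoint fences of size $m$, only $C=\varnothing$ contributes to $\sigma$, with $k(C)=m$ and $\rho(C)=m\lceil m/3\rceil$. Each fence $A$ is prime, so it contains at most $2m-2$ swap pairs and has $|\partial A|\le4$. Thus $\alpha=O(m^2)$.

## 7 Teaching Complexity in Higher Dimensions

The *standard example* of dimension $s$ has elements $e^1,\dots,e^s,f^1,\dots,f^s$, with strict relations $e^j\prec f^k$ exactly when $j\ne k$ [5].

**Proposition 13 (Quadratic prime targets).** For every fixed $s\ge3$, there are arbitrarily large prime posets of dimension $s$ with $\tau_s(P)=\Omega(n^2)$.

*Proof.* Take a realizer $(R_1,\dots,R_s)$ of the standard example, and let $x$ be first in $R_1$. Form its disjoint union with $H_m$ and add the relation $x\prec b_m$. The comparability graph of the resulting poset $P$ is connected and bipartite, with distinct neighborhoods. Hence $P$ is prime. Its dimension is at least $s$.

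Let $H'$ be $H_m$, or $H_m$ with one cover deleted. It has an $s$-realizer $(L_1,\dots,L_s)$ with $b_m$ last in $L_1$: take the two orders displayed above and add linear extensions of $H'$ that reverse the deleted cover, if any. Concatenate $L_1R_1$ and exchange the consecutive elements $b_m,x$. For $i\ge2$, use $R_iL_i$. These orders realize $P$ with $H_m$ replaced by $H'$. Therefore $\dim(P)=s$, and each of the $m(m+1)/2$ covers of $H_m$ needs its own label. ∎

We now turn to typical targets. Fix $s\ge2$; all constants below may depend on $s$. Let $U\subset(0,1)^s$ be finite, with no ties in any coordinate, and let $P$ be its coordinatewise order. Define
$$\mathrm{Lo}_i=\{x:x_j<1/3\text{ for all }j\ne i\},\qquad \mathrm{Hi}_i=\{x:x_j>2/3\text{ for all }j\ne i\},$$
$$E_i=\{x\in\mathrm{Lo}_i:1/2<x_i<2/3\},\qquad F_i=\{x\in\mathrm{Hi}_i:1/3<x_i<1/2\}.$$
For $j\ne k$, every point of $E_j$ is below every point of $F_k$.

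A *frame* is a choice of points $e^j\in U\cap E_j$ and $f^j\in U\cap F_j$ for all $j$. It induces a standard example. Fix a frame, and let $(M_1,\dots,M_s)$ realize a poset $Q$ that agrees with $P$ on it. Each pair $(e^j,f^j)$ is reversed in some order. No order reverses two of them, since that would give the cycle $f^j<e^j<f^k<e^k<f^j$. We can therefore index the orders so that $f^j<_je^j$, where $<_j$ denotes $M_j$. Call such a realizer *normalized*.

A pair $(u,v)$ with $u_i<v_i$ is *$i$-certifiable* if there is a set $W\subseteq U$ of at most $2s^2$ points with the following property. Whenever $Q\in\mathcal B_s$ agrees with $P$ on the union of $W$ and the frame, every normalized realizer of $Q$ has $u<_iv$. We call $W$ a *witness*. The pair is *$i$-reducible* if there is a sequence from $u$ to $v$ with at least two steps, each of which is $i$-certifiable. Finally, put
$$p(u)=\max\Bigl\{\prod_ju_j,\ \prod_j(1-u_j)\Bigr\}.$$

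**Lemma 14 (Local certificates).** There are constants $K',\gamma>0$ with the following property. For every $i$ and all $u,v\in(0,1)^s$ with $t=v_i-u_i>0$, there are at most $K'$ boxes, depending only on $i,u,v$, each of volume at least
$$\gamma\,t\min\{p(u),p(v)\}.$$
If $U$ contains $u,v$, has a frame, and meets all these boxes, then $(u,v)$ is $i$-reducible.

*Proof.* We use one inference rule.

$(*)$ Suppose $Q$ agrees with $P$ on $\{x,y\}$, and both $x_j<y_j$ and $x<_jy$ hold for all $j\ne i$. Then $M_i$ orders $x,y$ as coordinate $i$ does.

Indeed, under these assumptions both $x_i<y_i$ and $x<_iy$ are equivalent to $x\prec y$. In each of Steps 1–3, we assume that $Q$ agrees with $P$ on the frame together with the points used in that step.

*Step 1: points of $E_j$ and $F_j$.* Let $e\in E_j$ and $f\in F_j$. For $k\ne j$, we have $e\prec f^k<_ke^k\prec f$. Rule $(*)$ gives $f<_je$.

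*Step 2: a low point and a high point.* Let $a\in\mathrm{Lo}_i$ and $b\in\mathrm{Hi}_i$, with $a_i,b_i\in(\delta,1-\delta)$ and $\delta\le1/3$. For each $j\ne i$, require points
$$f\in F_j\cap\{x_i>1-\delta\},\qquad e\in E_j\cap\{x_i<\delta\}.$$
These boxes have volume $\Omega(\delta)$ and do not depend on $a,b$. Step 1 gives $a\prec f<_je\prec b$. By $(*)$, $M_i$ orders $a,b$ as coordinate $i$ does. This witness has at most $2s$ points.

*Step 3: an arbitrary point.* Let $I\subseteq(\delta,1-\delta)$ be an interval of length $\delta$. We find a point $z$ with $z_i\in I$ whose order relative to $u$ in $M_i$ is forced.

Suppose first that $p(u)=\prod_j(1-u_j)$, and put $h_j=(1-u_j)/4$. Require a point $z$ with $z_i\in I$ and $z_j>1-h_j$ for all $j\ne i$. Then $z\in\mathrm{Hi}_i$, and $u_j<z_j$ for $j\ne i$. For each $j\ne i$, also require:

- a point $b\in\mathrm{Hi}_j$ above $u$, with $u_j+h_j<b_j<u_j+2h_j$;
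- a point $a\in\mathrm{Lo}_j$ with $a_i<\delta$ and $u_j+2h_j<a_j<u_j+3h_j$; and
- the points required by Step 2 for coordinate $j$ and parameter $h_j$.

The boxes for $z$, $b$, and $a$ have volumes $\Omega(\delta p(u))$, $\Omega(p(u))$, and $\Omega(\delta h_j)$, respectively. Those from Step 2 have volume $\Omega(h_j)$. Since $h_j\ge p(u)/4$, all these volumes are $\Omega(\delta p(u))$.

We have $a\prec z$, because $a_i<\delta<z_i$, $a_j<1-h_j<z_j$, and $a_k<1/3<z_k$ in the other coordinates. Also $a_j,b_j\in(h_j,1-h_j)$. Step 2 therefore gives $u\prec b<_ja\prec z$. By $(*)$, $M_i$ orders $u,z$ as coordinate $i$ does. The witness has at most $2+2s(s-1)\le2s^2$ points.

If instead $p(u)=\prod_ju_j$, apply the reflection $x\mapsto\mathbf1-x$ and reverse all orders. This exchanges $\mathrm{Lo}_j$ with $\mathrm{Hi}_j$ and $E_j$ with $F_j$, and it preserves normalization. We obtain the same conclusion with $z\in\mathrm{Lo}_i$.

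*Step 4: the sequence.* Divide $(u_i,v_i)$ into five consecutive intervals $I_1,\dots,I_5$ of length $\delta=t/5$. Apply Step 3 to $u$ with $I_2$, obtaining $z$, and to $v$ with $I_4$, obtaining $z'$. Require also a point of $\mathrm{Lo}_i$ and a point of $\mathrm{Hi}_i$ whose $i$th coordinates lie in $I_3$, together with the points of Step 2 for $i,\delta$.

If one of $z,z'$ is low and the other is high, use the sequence $u,z,z',v$. Otherwise insert between $z$ and $z'$ the point of the opposite type from $I_3$. Every step is $i$-certifiable. ∎

The *random $s$-dimensional order* [18] is obtained by taking $U$ to be $n$ independent uniform points of $(0,1)^s$.

**Theorem 15 (Linear teaching of random orders).** For every fixed $s\ge2$, the random $s$-dimensional order satisfies
$$\mathbb E\,\tau_s(P)=\Theta(n),\qquad \mathbb E\,\tau_{s+1}(P)=\mathbb E\,\tau_{\mathrm{ow}}(P)=\Omega(n\log^{s-1}n).$$

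*Proof.* If there is no frame, reveal all of $U$. This event has exponentially small probability. Otherwise fix a frame and reveal it. Then, for every $i$ and every pair with $u_i<v_i$ that is not $i$-reducible, reveal $\{u,v\}$. If that pair is $i$-certifiable, also reveal the union of one witness and the frame.

Take a normalized realizer of a consistent $Q\in\mathcal B_s$. We claim that $u<_iv$ whenever $(u,v)$ is $i$-certifiable or $i$-reducible. Use induction on the number of points between $u$ and $v$ in coordinate $i$. A reducible pair is joined by certifiable steps, each with fewer intermediate points. A certifiable pair that is not reducible has a revealed witness. This proves the claim. An unrevealed pair is reducible in every coordinate, so every $M_i$ orders it as coordinate $i$ does. Hence $Q=P$.

To bound the size of the prompt, condition on two sample points $u,v$ with $u_i<v_i$. By Lemma 14, the probability that a frame exists and $(u,v)$ is not $i$-reducible is at most
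$$K'\exp\bigl(-\gamma(n-2)|u_i-v_i|\min\{p(u),p(v)\}\bigr).$$
Bound this expression by the sum of the two terms obtained by using $p(u)$ and $p(v)$ separately. For $n\ge3$, its integral over $u,v$ is then at most
$$\frac{4K'}{\gamma(n-2)}\int\frac{du}{p(u)}\ \le\ \frac{4K'}{\gamma(n-2)}\prod_{j=1}^s\int_0^1\frac{du_j}{\sqrt{u_j(1-u_j)}}\ =\ \frac{4K'\pi^s}{\gamma(n-2)}.$$
Here we bounded the maximum defining $p(u)$ from below by the geometric mean. Summing over coordinates and pairs gives $O(n)$ nonreducible pairs in expectation. Each costs $O(1)$ labels, so $\mathbb E\,\tau_s(P)=O(n)$.

For the lower bound, the labeled pairs of a teaching prompt must form a connected graph on $U$. Otherwise split $U$ into nonempty sets $X,Y$ with no label between them. Placing $P[X]$ entirely below $P[Y]$, or entirely above it, gives two consistent members of $\mathcal B_s$. Thus $\tau_s(P)\ge n-1$.

Finally, Proposition 3 gives $\tau_{s+1}(P)=\tau_{\mathrm{ow}}(P)\ge|\operatorname{Cov}(P)|$. The order of the expected number of covers is classical [14], and we recall the lower estimate. Suppose $u$ and $v-u$ both lie in $(0,1/2)^s$ and $\prod_j(v_j-u_j)\le1/n$. These conditions hold with probability $\Omega(n^{-1}\log^{s-1}n)$. Given them, the box between $u$ and $v$ contains no other sample point with probability at least $(1-1/n)^{n-2}\ge1/3$. Summing over ordered pairs completes the proof. ∎

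## 8 Implications, Scope, and Limitations

**How the results fit together.** Proposition 3 leaves just one dimension-aware teaching number that can differ from the open-world value, namely $\tau_{\dim(P)}(P)$. In dimension two, Theorem 11 shows that two kinds of rival account for this number up to a constant factor. One exchanges consecutive elements, and the other moves a block next to an element in a different part. Proposition 13 shows that primality no longer controls the cost above dimension two. Theorem 15 nevertheless gives linear expected cost in every fixed dimension.

**Consequences for benchmark design.** A poset benchmark such as that of [6] changes logically if a dimension bound is added to its instructions. A linear-size prompt for $H_m$ identifies every query under the bound two. Under the bound three, no prompt of subquadratic size does so. A decoder with one spare coordinate can thus need far more demonstrations before its output is forced.

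**Scope of the conclusions.** We have not optimized the constants, and those of Theorem 15 depend on $s$. For $s\ge3$, we do not characterize the cost of every target. Theorem 15 concerns independent uniform points, rather than the uniform distribution on $\mathcal B_s$. All results assume a teacher who knows the target. They describe what a prompt entails and make no claim about the behavior of a trained model.

## 9 Conclusion

A dimension bound reduces teaching cost only when it is exact. In dimension two, the remaining cost is $\Theta(\alpha(P)+\sigma(P))$ for every target and is linear for every prime target. For random orders of any fixed dimension $s\ge2$, exact knowledge lowers the expected cost from $\Omega(n\log^{s-1}n)$ to $\Theta(n)$.
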